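\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tg}{\widetilde g}

\title{A Short Convergence Proof for Encoded Gradient Descent\\ under Arbitrary Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In encoded distributed optimization, the data are stored redundantly so that the slowest workers can be ignored at every iteration. Karakus, Sun, Diggavi and Yin showed that gradient descent on such data approaches the optimal value up to a multiplicative factor, for any pattern of stragglers. The rate is $O(1/t)$ for convex objectives and linear for strongly convex ones. We give a self-contained proof of about one page, with better constants. It uses one Cauchy--Schwarz estimate on the gradient error and never considers the minimizers of the encoded problems. The linear rate is proved for the whole stated range of step sizes. The $O(1/t)$ bound is proved for steps up to $(1+\sqrt5)/2$ times the inverse smoothness constant. For every longer step the original bound is false, and we supply the missing term. The same estimate also gives the convergence theorem for encoded proximal gradient.
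\end{abstract}

\section{Introduction}

A synchronous distributed algorithm runs at the speed of its slowest worker. The encoding framework of \citet{KSDY17,KSDY18} avoids this by multiplying the data by a tall matrix before distributing it. In each iteration, the master node then uses only the first replies that it receives. The basic guarantee for the framework is the convergence theorem for encoded gradient descent \citep[Section~3.2]{KSDY18}.\footnote{All references to the statements and proofs of that paper are to the arXiv version of March 2018.} Under a spectral condition on the encoding matrix, it bounds the original objective along the iterates, even when an adversary selects the stragglers.

The original proof has two separate parts. For the linear rate, each iteration is viewed as an exact gradient step on the problem defined by the responding workers. Three lemmas are then needed. The first compares the minimizers of encoded and uncoded constrained least-squares problems, the second transfers this comparison to regularized problems, and the third converts progress on the changing objectives into progress on the true one. For the $O(1/t)$ rate, the proof refers to an analysis of proximal gradient, in which the error is split into four quadratic forms.

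We instead view each iteration as an inexact gradient step on the \emph{original} objective. The gradient error is linear in the residual, so it is controlled by the current objective value. Each of the two rates follows by inserting this bound into the usual smoothness inequality. No auxiliary optimization problem appears.

This paper contributes the following: {\sf (i)} a short proof of both rates, with improved constants (Theorem~\ref{th:gd} and Corollary~\ref{cor:original}); {\sf (ii)} the exact range of step sizes in which the original $O(1/t)$ bound is valid, and a corrected bound beyond it (Proposition~\ref{prop:long}); {\sf (iii)} a derivation of the proximal gradient theorem from the same estimate (Theorem~\ref{th:prox}). The separate results of \citet{KSDY18} on L-BFGS and block coordinate descent are not treated here.

\paragraph{Related work.}
The relevant literature falls into two groups: analyses of encoded optimization, and general analyses of gradient methods.

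In the first group, the linear rate for unregularized least squares appeared in \citet{KSDY17}. That proof also rests on a comparison of minimizers, of the kind used in sketching \citep{PW15}. \citet{AMS18} study encoded projected gradient descent with Gaussian encoding matrices. They obtain high-probability bounds on the distance to a planted parameter in terms of Gaussian widths, which is a different guarantee from the one considered here.

Our tools come from the second group. Inequality \eqref{eq:oracle} below says that the encoded gradient is an inexact oracle in the sense of \citet{DGN14}, with accuracy proportional to the current objective value. The telescoping argument for short steps is theirs. To reach longer steps we shift the comparison point, adapting the textbook proof of co-coercivity \citep[Theorem~2.1.5]{Nes04}. Our proof of the linear rate follows the pattern of \citet[Lemma~2.1 and Section~3.1]{FS12}, who take the step size equal to the inverse smoothness constant, and it uses the gradient inequality of \citet{Pol63}. What we add is the form of the error estimate in Lemma~\ref{lem:error}, and the choices of its parameters that make these arguments deliver the stated constants and step sizes. For exact gradient descent, long constant steps have been studied in depth \citep[see][]{RGP24}, and we claim no novelty in that special case.

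\section{Encoded Optimization under Data Parallelism}\label{sec:setup}

We write $[m]=\{1,\dots,m\}$, and use $\|\cdot\|$ for the Euclidean and spectral norms. Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, the objective is
\begin{align*}
f(w)=\ell(w)+\lambda h(w),\qquad \ell(w)=\frac1{2n}\|Xw-y\|^2,
\end{align*}
where $\lambda\ge0$ and $h\ge0$ is convex. Let $w^*$ be a minimizer of $f$. Let $M>0$ be any number with $\frac1nX^\top X\preceq MI$. In particular, $M$ may be the largest eigenvalue of $X^\top X$, as in \citet{KSDY18}.

The encoding matrix $S\in\mathbb R^{\beta n\times n}$ has row blocks $S_1,\dots,S_m$, and worker $i$ holds $(S_iX,S_iy)$. For $A\subseteq[m]$, the matrix $S_A$ consists of the blocks indexed by $A$. At iteration $t=0,1,\dots$, the master hears from a set $A_t$ of workers. With $\eta_t=|A_t|/m$, their replies combine to give
\begin{align*}
\frac1{n\eta_t}X^\top S_{A_t}^\top S_{A_t}(Xw_t-y)=\nabla\ell(w_t)+e_t,
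\end{align*}
where the gradient error is
\begin{align*}
e_t=\frac1nX^\top E_t(Xw_t-y),\qquad E_t=\frac1{\eta_t}S_{A_t}^\top S_{A_t}-I.
\end{align*}
The original versions of the two algorithms below keep $\eta_t$ constant. We allow it to vary.

\paragraph{Gradient descent.}
Here $\lambda h$ is $L$-smooth: it is differentiable, and $\lambda h(w+v)\le\lambda h(w)+\ip{\lambda\nabla h(w)}{v}+\frac L2\|v\|^2$ for all $w,v$.\footnote{This is how $L$ is used in the proof of \citet{KSDY18}. Their notation assigns $L$ to $h$, a reading that is also covered when $\lambda\le1$. For large $\lambda$, a step size that ignores $\lambda$ can make even exact gradient descent diverge.} The update is
\begin{align*}
w_{t+1}=w_t-\alpha\tg_t,\qquad \tg_t=\nabla f(w_t)+e_t.
\end{align*}

\paragraph{Proximal gradient.}
Here $\lambda h$ is closed and convex and may take the value $+\infty$, and $f(w_0)<\infty$. The iterate $w_{t+1}$ is the minimizer of
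\begin{align*}
F_t(u)=\ell(w_t)+\ip{\nabla\ell(w_t)+e_t}{u-w_t}+\lambda h(u)+\frac1{2\alpha}\|u-w_t\|^2.
\end{align*}

\section{Main Results: Convergence Analysis}

We first recall the assumption on $S$, and then state the results for each algorithm.

\subsection{The spectral condition}

\begin{definition}[\citealp{KSDY18}]
Let $\eta m\in[m]$ and $0\le\epsilon<1$. The matrix $S$ has the $(m,\eta,\epsilon)$-block-restricted isometry property (BRIP) if $\|\frac1\eta S_A^\top S_A-I\|\le\epsilon$ whenever $|A|=\eta m$.
\end{definition}

For a larger set $A$, the matrix $\frac m{|A|}S_A^\top S_A$ is the average of $\frac1\eta S_B^\top S_B$ over the subsets $B\subseteq A$ of size $\eta m$. Hence BRIP gives
\begin{align}
\|E_t\|\le\epsilon\quad\text{whenever }|A_t|\ge\eta m.\label{eq:E}
\end{align}
The convergence proofs use nothing else about the code or the stragglers.

\subsection{Convergence of encoded gradient descent}

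Define
\begin{align*}
K=M(1+\epsilon)+L,\qquad \zeta_0=\frac{1+\sqrt5}{4}\approx0.809.
\end{align*}

\begin{theorem}\label{th:gd}
Suppose that $S$ has the $(m,\eta,\epsilon)$-BRIP, and that $A_0,A_1,\dots$ are any sets of at least $\eta m$ workers. Run encoded gradient descent with $\alpha=2\zeta/K$, where $0<\zeta\le1$. The following hold for every $t\ge1$.
\begin{enumerate}
\item If $\zeta\le\zeta_0$ and $\epsilon<\frac12$, then
\begin{align*}
\frac1t\sum_{\tau=1}^tf(w_\tau)-\frac{f(w^*)}{1-2\epsilon}\le\frac{2\epsilon f(w_0)+\frac1{2\alpha}\|w_0-w^*\|^2}{(1-2\epsilon)t}.
\end{align*}
\item Let $f$ be $\nu$-strongly convex, and put $\gamma=1-4\nu\zeta(1-\zeta)/K$. If $(1+\epsilon)\gamma<1$, then
\begin{align*}
f(w_t)-\frac{1-\gamma}{1-(1+\epsilon)\gamma}f(w^*)\le\big((1+\epsilon)\gamma\big)^tf(w_0).
\end{align*}
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{ap:gd}. Each part comes from a one-step inequality for $f$, which is summed in the first case and iterated in the second. The bounds of \citet{KSDY18} follow by enlarging the constants.

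\begin{corollary}[The original bounds]\label{cor:original}
In the setting of Theorem~\ref{th:gd}, let $\kappa_1=\frac{1+3\epsilon}{1-7\epsilon}$ and $\kappa_2=\frac{1+\epsilon}{1-\epsilon}$.
\begin{enumerate}
\item If $\zeta\le\zeta_0$ and $\epsilon<\frac17$, then
\begin{align}
\frac1t\sum_{\tau=1}^tf(w_\tau)-\kappa_1f(w^*)\le\frac{4\epsilon f(w_0)+\frac1{2\alpha}\|w_0-w^*\|^2}{(1-7\epsilon)t}.\label{eq:original}
\end{align}
\item If $f$ is $\nu$-strongly convex and $\kappa_2\gamma<1$, then
\begin{align*}
f(w_t)-\frac{\kappa_2^2(\kappa_2-\gamma)}{1-\kappa_2\gamma}f(w^*)\le(\kappa_2\gamma)^tf(w_0).
\end{align*}
\end{enumerate}
\end{corollary}

Since $f\ge0$, the first part is a term-by-term comparison. The second uses $0\le\gamma\le1$, $1+\epsilon\le\kappa_2$ and $1-\gamma\le\kappa_2^2(\kappa_2-\gamma)$. The condition $\epsilon<\frac17$ is implicit in the original statement, whose denominators must be positive.

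Working with $f$ directly also closes a gap. The original proof asserts that each step contracts the optimality gap of the current encoded objective by the factor $\gamma$. However, that objective may be only $(1-\epsilon)\nu$-strongly convex. For instance, take $f(w)=\ell(w)=w^2/2$, $M=\nu=1$, $S_i=\sqrt{(1-\epsilon)/m}$ and $\epsilon=\zeta=L=0.1$. The contraction factor is then $0.7225$, while $\gamma=0.7$.

\subsection{Convergence with longer steps}

Corollary~\ref{cor:original} has one hypothesis that the original theorem lacks: \eqref{eq:original} was stated for all $\zeta\le1$, and we require $\zeta\le\zeta_0$. This restriction cannot be relaxed.

\begin{proposition}\label{prop:long}
\leavevmode
\begin{enumerate}
\item For every $\zeta\in(\zeta_0,1]$, there is a strongly convex instance on which \eqref{eq:original} fails for all sufficiently small $\epsilon\ge0$. When $\zeta<1$, this instance also satisfies $\kappa_2\gamma<1$.
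\item In the setting of Theorem~\ref{th:gd}, let $\zeta_0<\zeta<1$, and put $b=\frac{4\zeta^2-2\zeta-1}{4\zeta(1-\zeta)}$ and $\epsilon'=(2+b)\epsilon$. If $\epsilon'<1$, then
\begin{align*}
\frac1t\sum_{\tau=1}^tf(w_\tau)-\frac{f(w^*)}{1-\epsilon'}\le\frac{\epsilon'f(w_0)+b\big(f(w_0)-f(w^*)\big)+\frac1{2\alpha}\|w_0-w^*\|^2}{(1-\epsilon')t}.
\end{align*}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{ap:long}. The counterexample is $f(w)=w^2$ with a lossless code. It also shows that the coefficient $b$ cannot be reduced when $\epsilon=0$.

\subsection{Convergence of encoded proximal gradient}

Theorem~\ref{th:gd} does not rely on an analysis of proximal gradient, but its error estimate shortens that analysis as well.

\begin{theorem}\label{th:prox}
Let $S$ and $\{A_t\}$ be as in Theorem~\ref{th:gd}, with $\epsilon<\frac13$. Run encoded proximal gradient with $0<\alpha\le1/M$.
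\begin{enumerate}
\item For every $t\ge1$,
\begin{align*}
\frac1t\sum_{\tau=1}^tf(w_\tau)-\frac{1+\epsilon}{1-3\epsilon}f(w^*)\le\frac{2\epsilon f(w_0)+\frac1{2\alpha}\|w_0-w^*\|^2}{(1-3\epsilon)t}.
\end{align*}
\item For every $t\ge0$, we have $f(w_{t+1})\le\frac{1+3\epsilon}{1-\epsilon}f(w_t)$.
\end{enumerate}
\end{theorem}

This implies the theorem in Section~3.4 of \citet{KSDY18}, which assumes $\epsilon<\frac17$, has the factor $\frac{1+7\epsilon}{1-3\epsilon}$ in both parts, and has the right-hand side of \eqref{eq:original} in the first. The proof, in Appendix~\ref{ap:prox}, starts as theirs does from the standard proximal inequality \citep[cf.][Lemma~2.3]{BT09}. The saving is in the treatment of the error term.

\appendix

\section{Proof of Theorem~\ref{th:gd}}\label{ap:gd}

Put $K_0=M+L$, so that $K=K_0+\epsilon M$. In all the appendices we fix an iteration $t$ and abbreviate
\begin{align*}
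w=w_t,\quad w^+=w_{t+1},\quad e=e_t,\quad f^*=f(w^*),\quad D_t=\frac1{2\alpha}\|w_t-w^*\|^2.
\end{align*}
For gradient descent we also write $g=\nabla f(w)$ and $\tg=g+e$. Since $\ell$ is quadratic and $\lambda h$ is convex and $L$-smooth, for all $x,v$ we have
\begin{align}
\frac1{2n}\|Xv\|^2\le f(x+v)-f(x)-\ip{\nabla f(x)}{v}\le\frac{K_0}2\|v\|^2.\label{eq:curv}
\end{align}

\subsection{A lemma}

\begin{lemma}\label{lem:error}
For all $s\in\mathbb R$ and $v\in\mathbb R^p$,
\begin{align*}
s\ip ev\le\epsilon s^2f(w)+\frac\epsilon{2n}\|Xv\|^2,\qquad\text{and}\qquad\|e\|^2\le2\epsilon^2Mf(w).
\end{align*}
\end{lemma}

\begin{proof}
Let $r=Xw-y$. Since $\lambda h\ge0$, we have $\|r\|^2\le2nf(w)$. By \eqref{eq:E} and Cauchy--Schwarz,
\[
s\ip ev=\frac1n\ip{sE_tr}{Xv}\le\frac\epsilon{2n}\big(s^2\|r\|^2+\|Xv\|^2\big),\qquad\|e\|^2\le\frac{\epsilon^2M}n\|r\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of the first part}

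Combine \eqref{eq:curv} with Lemma~\ref{lem:error} for $s=\pm1$ and $v=u-w$. Since $\epsilon\le1$ and $\frac1n\|Xv\|^2\le M\|v\|^2$, we get, for all $u$,
\begin{align}
(1-\epsilon)f(w)\le f(u)-\ip{\tg}{u-w}\le(1+\epsilon)f(w)+\frac K2\|u-w\|^2.\label{eq:oracle}
\end{align}
Use the upper bound at $w^+=w-\alpha\tg$ and the lower bound at $z=w^*+\tg/K$. Subtracting,
\begin{align*}
f(w^+)\le f(z)+2\epsilon f(w)+\ip{\tg}{w^+-w^*}+\Big(\frac{K\alpha^2}2-\frac1K\Big)\|\tg\|^2.
\end{align*}
Since $\nabla f(w^*)=0$ and $K_0\le K$, \eqref{eq:curv} gives $f(z)\le f^*+\frac1{2K}\|\tg\|^2$. Expanding $\|w-w^*\|^2=\|w^+-w^*+\alpha\tg\|^2$ gives $\ip{\tg}{w^+-w^*}=D_t-D_{t+1}-\frac\alpha2\|\tg\|^2$. As $\alpha K=2\zeta$, we conclude that
\begin{align}
f(w_{t+1})\le f^*+2\epsilon f(w_t)+D_t-D_{t+1}+\frac{4\zeta^2-2\zeta-1}{2K}\|\tg_t\|^2.\label{eq:step}
\end{align}
The last term is nonpositive for $0<\zeta\le\zeta_0$. Summing over the first $t$ iterations and using $f(w_t),D_t\ge0$,
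\begin{align*}
(1-2\epsilon)\sum_{\tau=1}^tf(w_\tau)\le tf^*+2\epsilon f(w_0)+D_0.
\end{align*}
Dividing by $(1-2\epsilon)t$ proves the first part.\qed

\subsection{Proof of the second part}

Let $c=\alpha-K\alpha^2/2=2\zeta(1-\zeta)/K\ge0$, so that $\gamma=1-2c\nu$. Then
\begin{align*}
f(w^+)&\overset{\mathrm{(a)}}\le f(w)-\Big(\alpha-\frac{K_0\alpha^2}2\Big)\|g\|^2+(\alpha K_0-1)\ip e{\alpha g}+\frac{K_0\alpha^2}2\|e\|^2\\
&\overset{\mathrm{(b)}}\le f(w)-c\|g\|^2+\epsilon\big[(\alpha K_0-1)^2+\epsilon MK_0\alpha^2\big]f(w),
\end{align*}
where (a) is the upper bound in \eqref{eq:curv} with $v=-\alpha(g+e)$, and (b) uses both bounds of Lemma~\ref{lem:error}, with $s=\alpha K_0-1$ and $v=\alpha g$.

The bracket is nonnegative, and it equals $1-2\alpha K_0+\alpha^2K_0K=1-2cK_0$. Strong convexity and \eqref{eq:curv} force $\nu\le K_0$, so the bracket is at most $\gamma$. In particular, $0\le\gamma\le1$. Strong convexity also gives
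\begin{align*}
f^*\ge\min_v\Big\{f(w)+\ip gv+\frac\nu2\|v\|^2\Big\}=f(w)-\frac{\|g\|^2}{2\nu},
\end{align*}
so $c\|g\|^2\ge(1-\gamma)(f(w)-f^*)$. Therefore
\begin{align*}
f(w_{t+1})\le(1+\epsilon)\gamma f(w_t)+(1-\gamma)f^*.
\end{align*}
Iterating, and bounding the geometric sum by $1/(1-(1+\epsilon)\gamma)$, proves the second part.\qed

\section{Proof of Proposition~\ref{prop:long}}\label{ap:long}

For the first part, take $n=p=1$, $X=1$, $y=0$, $\lambda=1$, $h(w)=w^2/2$ and $w_0=1$. Then $f(w)=w^2$, $M=L=1$, $\nu=2$ and $w^*=0$. Let $S_i=1/\sqrt m$ for every $i$. Then $E_t=0$, and BRIP holds for every $\epsilon\ge0$.

At $\epsilon=0$ we have $\alpha=\zeta$ and $w_t=(1-2\zeta)^t$, and \eqref{eq:original} asserts that $\sum_{\tau=1}^tf(w_\tau)\le\frac1{2\zeta}$. For $\zeta=1$ this sum is $t$. For $\zeta_0<\zeta<1$, we have $\kappa_2\gamma=(1-2\zeta)^2<1$ and
\begin{align*}
\sum_{\tau=1}^\infty f(w_\tau)=\frac{(1-2\zeta)^2}{4\zeta(1-\zeta)}=\frac1{2\zeta}+b>\frac1{2\zeta}.
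\end{align*}
In both cases \eqref{eq:original} is strictly violated at some finite $t$. For example, with $\zeta=0.9$ and $t=1$ it reads $0.64\le5/9$. For fixed $t$, both sides of \eqref{eq:original} and the product $\kappa_2\gamma$ are continuous in $\epsilon$, so the strict inequalities persist for small $\epsilon>0$.

For the second part, the upper bound in \eqref{eq:oracle} at $u=w^+$ reads $c\|\tg\|^2\le(1+\epsilon)f(w)-f(w^+)$, where $c=2\zeta(1-\zeta)/K$. The last term of \eqref{eq:step} equals $bc\|\tg_t\|^2$, with $b>0$. Hence
\begin{align*}
f(w_{t+1})\le f^*+\epsilon'f(w_t)+b\big(f(w_t)-f(w_{t+1})\big)+D_t-D_{t+1}.
\end{align*}
Summing over the first $t$ iterations, and using $f(w_t)\ge f^*\ge0$ and $D_t\ge0$, gives the claim.\qed

\section{Proof of Theorem~\ref{th:prox}}\label{ap:prox}

Let $u$ be any point with $f(u)<\infty$. Since $\ell$ is convex and $M$-smooth, and $\alpha\le1/M$,
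\begin{align*}
f(u)\le F_t(u)-\ip e{u-w}\le f(u)+\frac1{2\alpha}\|u-w\|^2.
\end{align*}
The function $F_t$ is $\frac1\alpha$-strongly convex with minimizer $w^+$, so $F_t(w^+)\le F_t(u)-\frac1{2\alpha}\|u-w^+\|^2$. Applying the lower bound above at $w^+$ and the upper bound at $u$,
\begin{align*}
f(w^+)\le f(u)+\ip e{u-w^+}+\frac1{2\alpha}\big(\|u-w\|^2-\|u-w^+\|^2\big).
\end{align*}
Lemma~\ref{lem:error} does not use smoothness of $h$. With $s=\sqrt2$ and $v=(u-w^+)/\sqrt2$, it gives
\begin{align*}
\ip e{u-w^+}\le2\epsilon f(w)+\frac\epsilon{4n}\big\|(Xu-y)-(Xw^+-y)\big\|^2\le\epsilon\big(2f(w)+f(u)+f(w^+)\big).
\end{align*}
Therefore
\begin{align*}
(1-\epsilon)f(w^+)\le(1+\epsilon)f(u)+2\epsilon f(w)+\frac1{2\alpha}\big(\|u-w\|^2-\|u-w^+\|^2\big).
\end{align*}
Taking $u=w^*$ and summing yields $(1-3\epsilon)\sum_{\tau=1}^tf(w_\tau)\le t(1+\epsilon)f^*+2\epsilon f(w_0)+D_0$, which is the first part. Taking $u=w$ gives the second.\qed

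\end{document}
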